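\documentclass[aps,pre,notitlepage]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\epsilon}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Inference algorithms for gene networks: A direct proof of the performance formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The regulators of a gene can be inferred from expression data by pair correlations or by belief propagation. Braunstein, Pagnani, Weigt and Zecchina computed precision and recall for both methods, using replicas for the second, and found that belief propagation does better. We give a short proof of their formulae for the algorithms themselves. It covers binary inputs, every noise level including zero, every diluting field, every temperature including zero, and any fixed number of sweeps. The proof rests on one estimate: the influence of a set of data entries on a message is bounded by counting the vertices that the set touches. We also prove that, for every data generator in their family and every ratio of patterns to genes, suitably tuned belief propagation has strictly higher precision than pair correlations at every recall.
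\end{abstract}

\maketitle

\section{Introduction}

Whether a gene is expressed depends on the joint action of a few other genes, its regulators. Expression experiments record many genes in comparatively few conditions, so finding the regulators is a problem of sparse inference from scarce data. One can score each candidate by its correlation with the regulated gene, or one can fit all candidates together.

Braunstein, Pagnani, Weigt and Zecchina \cite{BPWZ} compared these two strategies on artificial data, with belief propagation (BP) performing the joint fit. Their main result is that both methods effectively observe each true coupling in Gaussian noise. The two signal-to-noise ratios are explicit, they determine the precision-versus-recall curves, and the ratio of well-tuned BP is the larger. For BP, they obtain the ratio from a replica-symmetric calculation for the underlying Gibbs measure, and they make the comparison numerically. The heuristic link between such calculations and message passing goes back to \cite{Mezard,Kabashima}.

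Several rigorous approaches to dense message passing exist. A first one conditions a Gaussian matrix on the past iterates \cite{Bolthausen,BM,Rangan,JM}. It applies to approximate message passing (AMP), in which messages live on vertices and a reaction term is subtracted. To use it here, one would have to reduce BP to AMP, pass from Gaussian to binary inputs by a universality theorem \cite{BLM,CL}, and deal with the discontinuous output. The reduction to AMP is itself substantial; see \cite{GP} for a quadratic model. A second approach expands polynomial iterations in trees or diagrams \cite{BLM,JP}, and needs a further approximation for other update functions. A third approach makes the cavity method rigorous \cite{CT,BHX,DGPZ}. The works closest to ours are those of Chen and Lam \cite{CL}, who bound moments of all derivatives of the iterates by induction, and of Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ}, whose bounds also take into account how the differentiated entries are connected. The idea of an induction over all derivatives is theirs.

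In this paper we carry out such an induction on the BP messages themselves. It closes with a very simple exponent, Eq.~(\ref{eq:w}), because a message never uses the reverse message. This exponent says directly that the terms of each BP sum may be treated as independent. We therefore need no AMP, no reaction or response terms, no Gaussian matrix, no universality theorem and no diagrams. Beyond elementary probability, we use only the central limit theorem and Burkholder's inequality.

Ref.~\cite{BPWZ} states no formal theorem, so we specify what is proved here: its result on the performance of the two algorithms, without the assumption of replica symmetry. BP is updated in parallel, and the number of genes tends to infinity before the number of sweeps. We do not prove that the replica-symmetric formulae are exact for the Gibbs measure, which \cite{BPWZ} assumes as a means of analysing BP. Nor do we recompute its numerical curves.

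Sections \ref{sec:problem}--\ref{sec:data} define the problem, the algorithms and the data. Section \ref{sec:analysis} contains the theorem and its proof, and Sec.~\ref{sec:end} concludes.

\section{The network inference problem}
\label{sec:problem}

There are $M$ patterns $\mu$ and $N$ candidate regulators $i$. In pattern $\mu$, gene $i$ has level $x_{\mu i}=x_{i\mu}\in\{\pm1\}$ and the regulated gene has level $y_\mu\in\{\pm1\}$. We seek couplings $J_i\in\{-1,0,1\}$, which stand for repression, no action and activation. A candidate vector receives the weight
\begin{equation}
\exp\Big\{-\beta\sum_\mu\Theta\Big(-y_\mu\sum_iJ_ix_{\mu i}\Big)-h\sum_i|J_i|\Big\},
\label{eq:gibbs}
\end{equation}
where $\Theta$ is the step function, $\beta\in(0,\infty]$ penalises errors and $h\in\mathbb R$ controls the dilution.

Throughout, $\ep=N^{-1/2}$. The variables $\xi,\zeta$ are standard Gaussians, independent of each other and of everything else. Their distribution function is $\Phi$, and $H=1-\Phi$.

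\section{Inference algorithms}

\subsection{Relevance networks}

Let $p(y,x_i)$ be the empirical law of $(y_\mu,x_{\mu i})$ over the patterns. Genes are ranked by the modulus of its covariance $C_{0i}$, or by its mutual information
\[
I_{0i}=\sum_{y,x_i}p(y,x_i)\log\frac{p(y,x_i)}{p(y)p(x_i)} .
\]

\subsection{Belief propagation}

Gene $i$ sends to pattern $\mu$ a law $P_{i\to\mu}$ on $\{0,\pm1\}$, with mean $m_{i\to\mu}$ and variance $v_{i\to\mu}$. Put
\[
\ell(u)=\log\big[e^{-\beta}+(1-e^{-\beta})\Phi(u)\big],\qquad L(y,\omega,V)=\ell\big(y\omega/\sqrt V\big).
\]
A sweep of the algorithm of \cite{BPWZ}, Eqs.~(12)--(15), first computes
\begin{equation}
\omega_{\mu\to i}=\ep\sum_{j\ne i}x_{\mu j}m_{j\to\mu},\qquad V_{\mu\to i}=\ep^2\sum_{j\ne i}v_{j\to\mu}.
\label{eq:bp1}
\end{equation}
It then sets $P_{i\to\mu}(J)\propto\exp\{-h|J|+\sum_{\nu\ne\mu}L(y_\nu,\omega_{\nu\to i}+\ep x_{\nu i}J,V_{\nu\to i})\}$. Define
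\[
g_{\mu\to i}=\frac{L(\omega+\ep)-L(\omega-\ep)}{2\ep},\qquad
d_{\mu\to i}=\frac{2L(\omega)-L(\omega+\ep)-L(\omega-\ep)}{2\ep^2},
\]
evaluated at $(y,\omega,V)=(y_\mu,\omega_{\mu\to i},V_{\mu\to i})$. Since $J$ takes only three values, the update reads exactly $P_{i\to\mu}(J)\propto\exp(B_{i\to\mu}J-A_{i\to\mu}J^2)$, with
\begin{equation}
B_{i\to\mu}=\ep\sum_{\nu\ne\mu}x_{\nu i}\,g_{\nu\to i},\qquad A_{i\to\mu}=h+\ep^2\sum_{\nu\ne\mu}d_{\nu\to i}.
\label{eq:bp2}
\end{equation}
The mean and variance of such a law are
\[
m(B,A)=\frac{2e^{-A}\sinh B}{1+2e^{-A}\cosh B},\qquad v(B,A)=\partial_Bm(B,A)\in(0,1].
\]
Including $\nu=\mu$ in (\ref{eq:bp2}) gives the fields $B_i,A_i$. Genes are ranked by
\begin{equation}
P_i(J\ne0)=\frac{2e^{-A_i}\cosh B_i}{1+2e^{-A_i}\cosh B_i}.
\label{eq:rank}
\end{equation}
The parameters $\beta,h$ may change from sweep to sweep according to any fixed schedule.

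\section{Artificial data}
\label{sec:data}

\subsection{The data generator}

The true couplings $J_i^0$ are independent copies of a symmetric variable $J^0\in\{0,\pm1,\pm2\}$, with $\Pp(|J^0|=j)=k_j$ for $j=1,2$ and $0<k_1+k_2<1$. The inputs are independent fair signs, and
\[
y_\mu=\sgn\Big(\sum_iJ_i^0x_{\mu i}+\eta_\mu\Big).
\]
The $\eta_\mu$ are independent centred Gaussians of variance $\gamma N$. For $\gamma=0$ we take them uniform on $(-1,1)$, which only breaks ties by a fair coin. We let $M/N\to\alpha\in(0,\infty)$ and write $k^0=k_1+4k_2+\gamma$.

\subsection{Precision and recall}

The recall is the fraction of true regulators that are accepted. The precision is the fraction of accepted genes that are true regulators. Suppose that a gene is accepted when $|sJ^0+\xi|>\theta$, where $s>0$ is a signal-to-noise ratio. With $\pi_j=H(\theta-js)+H(\theta+js)$, we have
\begin{equation}
RC=\frac{k_1\pi_1+k_2\pi_2}{k_1+k_2},\qquad
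PR=\frac{k_1\pi_1+k_2\pi_2}{(1-k_1-k_2)\pi_0+k_1\pi_1+k_2\pi_2}.
\label{eq:curve}
\end{equation}
For $\theta>0$, the recall increases strictly with $s$ and decreases strictly with $\theta$. At fixed recall, a larger $s$ thus means a larger $\theta$ and a smaller $\pi_0=2H(\theta)$. Hence \emph{a larger $s$ gives strictly higher precision at every recall in $(0,1)$}.

\section{A statistical analysis of the two algorithms}
\label{sec:analysis}

We say that the messages have \emph{order parameters} $(r,q,V)$ if, in probability,
\begin{equation}
\max_\mu\Big|\frac1N\sum_j\big(J_j^0m_{j\to\mu},\,m_{j\to\mu}^2,\,v_{j\to\mu}\big)-(r,q,V)\Big|\to0 .
\label{eq:op}
\end{equation}
By the Cauchy--Schwarz inequality, $r^2\le k^0q$. The initial messages may be random and may depend on $\vec J^0$, but not on the inputs or the noise. We assume that they satisfy (\ref{eq:op}) almost surely, with values $(r_0,q_0,V_0)$ and $V_0>0$. By Hoeffding's inequality, this includes independent, identically distributed initial messages of positive mean variance.

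Given $(r,q,V)$, put
\[
\lambda=\frac r{\sqrt{k^0V}},\qquad \sigma=\sqrt{\frac{q-r^2/k^0}V},\qquad U=\sigma\xi+\lambda|\zeta|,
\]
and define
\begin{gather}
\hat r=\alpha\sqrt{\frac2{\pi k^0V}}\;\E\,\ell'(\sigma\xi),\qquad
\hat q=\frac\alpha V\,\E\,\ell'(U)^2,\qquad
A=h-\frac\alpha{2V}\,\E\,\ell''(U),
\label{eq:se1}\\
(r',q',V')=\E\big(J^0m(B,A),\,m(B,A)^2,\,v(B,A)\big),\qquad B=\hat rJ^0+\sqrt{\hat q}\,\xi .
\label{eq:se2}
\end{gather}
With the parameters of sweep $t$, these equations map $(r,q,V)_{t-1}$ to $(\hat r,\hat q,A)_t$ and $(r,q,V)_t$. All $\hat r_t,\hat q_t,V_t$ are positive. We check in Sec.~\ref{sec:rs} that the fixed-point equations are the replica-symmetric equations of \cite{BPWZ}.

\begin{theorem}
Let $s_{\rm pair}=\sqrt{2\alpha/(\pi k^0)}$ and $s_t=\hat r_t/\sqrt{\hat q_t}$. Empirical laws below are taken over the genes, and converge weakly in probability as $N\to\infty$.
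\begin{itemize}
\item[(i)] The empirical law of $(J_i^0,\sqrt M\,C_{0i},2MI_{0i})$ tends to the law of $(J^0,X,X^2)$, where $X=s_{\rm pair}J^0+\xi$. Both pair rankings therefore have the curve (\ref{eq:curve}) with $s=s_{\rm pair}$.
\item[(ii)] After any fixed number $t\ge1$ of sweeps, BP has order parameters $(r_t,q_t,V_t)$, and the empirical law of $(J_i^0,B_i,A_i)$ tends to the law of $(J^0,\hat r_tJ^0+\sqrt{\hat q_t}\,\xi,A_t)$. The ranking (\ref{eq:rank}) therefore has the curve (\ref{eq:curve}) with $s=s_t$.
\item[(iii)] Put $n_t=q_t+V_t$. At any temperature, $s_{t+1}>s_{\rm pair}$ whenever
\begin{equation}
\frac{r_t}{\sqrt{k^0n_t}}\ge\frac{q_t}{n_t}>0 .
\label{eq:crit}
\end{equation}
Moreover, fix any $\alpha,k_1,k_2,\gamma,h$, start from $P_{i\to\mu}(J)\propto e^{-h|J|}$, and keep $\beta>0$ constant and small enough. Then the recursion converges, $s_t>s_{\rm pair}$ for all $t\ge2$, and $\lim_ts_t>s_{\rm pair}$.
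\end{itemize}
\end{theorem}

The statements about curves follow from those about laws, because the limiting scores have no atoms and (\ref{eq:rank}) increases with $|B_i|$.

\subsection{Pair correlation and mutual information}

Part (i) is a case of part (ii). Start BP with all means zero and all variances equal. In the first sweep $g_{\mu\to i}$ is a constant times $y_\mu$, and $\sigma=\lambda=0$. Thus $B_i/\sqrt{\hat q_1}=(1+o(1))M^{-1/2}\sum_\mu x_{\mu i}y_\mu$ and $s_1=s_{\rm pair}$. The product of empirical means subtracted in $C_{0i}$ has $L^1$ norm at most $1/M$, and is negligible. Finally,
\[
p(y,x_i)=p(y)p(x_i)+\tfrac14\,yx_iC_{0i},
\]
and both marginals tend to $1/2$. Expanding the logarithm gives $2MI_{0i}-MC_{0i}^2\to0$ in probability for a uniformly chosen gene.

\subsection{Characterising the messages}

We now prove (ii). We condition on the true couplings and the initial messages, and treat them as deterministic. We may assume $k_1>0$: otherwise we halve the couplings and the noise, which changes neither the outputs nor $\hat r_tJ^0$.

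Fix the number of sweeps and a number $V_*>0$ below all the corresponding $V_t$. In $L$, replace $V$ by a smooth positive function of $V\in[0,1]$ that equals $V$ for $V\ge V_*$. It suffices to analyse this modified algorithm. Indeed, (\ref{eq:op}) then shows that all $V_{\mu\to i}$ exceed $V_*$ with probability tending to one, and on that event the two runs coincide.

Call a smooth function \emph{tame} if it and each of its derivatives are polynomially bounded, uniformly in $N$. The functions $m,v$ and all their derivatives are bounded. For every $\beta\le\infty$ we have $0<\ell'\le\Phi'/\Phi\le C(1+|u|)$ and $\ell''=-u\ell'-\ell'^2$, so $L$ is tame. So are $g$ and $d$, since they are weighted averages of $\partial_\omega L$ and $-\frac12\partial^2_\omega L$ over $[\omega-\ep,\omega+\ep]$.

\subsubsection{A single pattern}

Put $W_{\mu i}=\sum_{j\ne i}J_j^0x_{\mu j}+\eta_\mu$, and call $\mu i$ \emph{pivotal} if $|W_{\mu i}|<|J_i^0|$. In that case $y_\mu=x_{\mu i}\sgn J_i^0$. Otherwise $y_\mu$ does not depend on $x_{\mu i}$. The following lemma concerns one pattern, and we drop its index.

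\begin{lemma}
\label{lem:one}
Let $\omega=\ep\sum_{j\ne i}x_jm_j$ with deterministic $|m_j|\le1$. For each $p\ge0$, both $\E|\omega|^p$ and $\ep^{-1}\E[\mathbf 1_{\rm piv}|\omega|^p]$ are uniformly bounded. Suppose that $N^{-1}\sum_j(J_j^0m_j,m_j^2)\to(r,q)$, and let $(Z,\Omega)$ be centred Gaussian with variances $k^0,q$ and covariance $r$. Then, for continuous $G$ of polynomial growth,
\begin{align*}
\E\,G(y,\omega)&=\E\,G(\sgn Z,\Omega)+o(1),\\
\ep^{-1}\E\big[\mathbf 1_{\rm piv}\,x_iG(y,\omega)\big]&=\frac{J_i^0}{\sqrt{2\pi k^0}}\,\E\big[G(1,\Omega)-G(-1,\Omega)\,\big|\,Z=0\big]+o(1).
\end{align*}
\end{lemma}

\begin{proof}
The claims without $\mathbf 1_{\rm piv}$ follow from the central limit theorem and $\E e^{z\omega}\le e^{z^2/2}$. The others are a local limit theorem, proved in the usual way. We may fix $J=|J_i^0|\in\{1,2\}$. For real $z$, Fourier inversion gives
\[
\E\big[\mathbf 1_{\rm piv}e^{z\omega}\big]=\int\frac{\sin J\theta}{\pi\theta}\;\E e^{{\rm i}\theta\eta}\prod_{j\ne i}\cosh\big({\rm i}\theta J_j^0+z\ep m_j\big)\,d\theta .
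\]
Since $|\cosh({\rm i}u+u')|^2=1-\sin^2u+\sinh^2u'$ and $k_1>0$, the product has modulus at most $C_ze^{-cN\sin^2\theta}$. The region $|\theta|>\pi/2$ contributes $O(1/N)$. For $\gamma>0$ this follows from the Gaussian factor. For $\gamma=0$ the integrand is at most $C\theta^{-2}\sin^2\theta\,e^{-cN\sin^2\theta}\le C'/(N\theta^2)$.

In the remaining region put $\theta=\ep u$. The integrand is dominated by $Ce^{-c'u^2}$, uniformly in the $m_j$, which gives the moment bounds. By dominated convergence,
\[
\ep^{-1}\E\big[\mathbf 1_{\rm piv}e^{z\omega}\big]\to\frac J\pi\int\E e^{{\rm i}uZ+z\Omega}\,du=\frac{2J}{\sqrt{2\pi k^0}}\,\E\big[e^{z\Omega}\,\big|\,Z=0\big].
\]
As this holds for all real $z$, it extends from exponentials to continuous functions of polynomial growth. It remains to average over $x_i$, which is independent of $(W_i,\omega)$, using $y=x_i\sgn J_i^0$.
\end{proof}

\subsubsection{Sums of random signs}

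Genes and patterns are the vertices of a complete bipartite graph, and the inputs are signs on its edges. We regard $y_\mu$ as the sign on an additional loop at $\mu$. Messages are functions of all these signs. For an edge or loop $e$, let
\[
D_ef=\tfrac12\big(f|_{x_e=1}-f|_{x_e=-1}\big),\qquad D_S=\prod_{e\in S}D_e .
\]
In particular, the outputs stay fixed when an input is varied.

For a set $R$ of patterns, let $\Pp_R$ be the law of the data $(x,y)$ when the outputs in $R$ are replaced by independent fair signs. Then $\Pp_\emptyset=\Pp$, and
\begin{equation}
\Pp_R\le2^{|R'|}\,\Pp_{R'}\qquad\text{for }R\subset R' .
\label{eq:dom}
\end{equation}
Adapting a notation from random matrix theory \cite{EKY}, we write $X\prec\Lambda$ if $\|X\|_{L^p(\Pp_R)}\le CN^\delta\Lambda$ for all $p<\infty$, $\delta>0$ and $R$. The constant may depend on $p$, $\delta$, the sweep, $|R|$ and the number of derivatives in $X$. It may not depend on $N$ or on the choice of vertices and edges.

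Such bounds can be added and multiplied. They survive maxima over polynomially many indices, by taking $p$ large. They also survive flipping a bounded number of signs: by (\ref{eq:dom}) we may add the patterns concerned to $R$, and then the flip preserves the law.

We use two kinds of \emph{cavity}. Each comes with a $\sigma$-field $\F$ given which certain \emph{free} signs are independent and fair, while all other signs are determined.
\begin{itemize}
\item \emph{A set $R$ of patterns}, under $\Pp_R$. Here $\F$ is generated by the other patterns. All edges and loops at $R$ are free.
\item \emph{A gene $i$}, under any $\Pp_R$. Here $\F$ is generated by the noise, the outputs and the inputs of the other genes. All edges $\mu i$ are free, except the pivotal ones with $\mu\notin R$.
\end{itemize}
The events that $\mu i$ is pivotal are independent over $\mu$, and have probability $O(\ep)$ by Lemma~\ref{lem:one}. The number of pivotal edges at a gene is therefore $\prec\ep^{-1}$.

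The next lemma is a moment estimate of the type used in \cite{CL,EKY}. For signs it requires no Taylor expansion.

\begin{lemma}
\label{lem:sum}
Let $a$ be a vertex, let $c$ range over a fixed set of its neighbours, and let $T$ denote subsets of the corresponding edges $ac$.
\begin{itemize}
\item[(a)] Suppose that $a$ lies in a cavity and that, given $\F$, the $Y_c$ are functions of the free signs. For even $p$, let $K$ be the maximum of $\ep^{-|T|}|D_TY_c|$ over $c$ and over sets $T$ of at most $p$ free edges. Then $\|\ep\sum_{ac\ \rm free}x_{ac}Y_c\|_p\le C_p\|K\|_p$.
\item[(b)] If the $Y_c$ are functions of the data and $D_TY_c\prec\Lambda\ep^{|T|}$ for all $T$, then $\ep\sum_cx_{ac}Y_c\prec\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Condition on $\F$ and expand the $p$-th power. For a tuple $(c_1,\dots,c_p)$, let $T$ be the set of edges $ac_l$ that occur an odd number of times. The tuple contributes $\ep^p\,\E D_T(Y_{c_1}\cdots Y_{c_p})$. The product rule is $D_e(ff')=(D_ef)f'+f^eD_ef'$, where $f^e$ is $f$ with $x_e$ flipped. Flips preserve the conditional law, so by H\"older's inequality the contribution is at most $C_p\ep^{p+|T|}\E K^p$ in modulus. A tuple with $|T|=k$ has at most $(p+k)/2$ distinct entries, so there are $O(\ep^{-p-k})$ such tuples. Summing over $k$ proves (a).

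(b) If $a$ is a pattern, add it to $R$ and apply (a). If $a$ is a gene, apply (a) to the free edges. The other edges number $\prec\ep^{-1}$, and each contributes at most $\ep\max_c|Y_c|\prec\ep\Lambda$.
\end{proof}

\subsubsection{The influence of the data on a message}

Both halves of a sweep, (\ref{eq:bp1}) and (\ref{eq:bp2}), have the same form. Each component of the new message from $a$ to $b$ is a tame function of
\begin{equation}
u=\ep\sum_{c\ne b}x_{ac}f_{c\to a},\qquad u'=\ep^2\sum_{c\ne b}f'_{c\to a},
\label{eq:form}
\end{equation}
and of $y_a$ if $a$ is a pattern. Here $(f,f')$ is $(m,v)$ or $(g,d)$. For a set $S$ of edges and loops, let $[S]$ be the set of vertices it touches, and put
\begin{equation}
w_{a\to b}(S)=\big|[S]\setminus\{a\}\big|+\mathbf 1\{ab\in S\}.
\label{eq:w}
\end{equation}

\begin{lemma}
\label{lem:infl}
Every component of every message satisfies $D_Sf_{a\to b}\prec\ep^{w_{a\to b}(S)}$. A tame function of $(B_i,A_i)$ satisfies the same bound with exponent $|[S]\setminus\{i\}|$.
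\end{lemma}

\begin{proof}
The initial messages are bounded constants. We assume the bound for the incoming messages, and first prove it for $u$ and $u'$. Let $k=|[S]|$, and note that $k\ge w_{a\to b}(S)$. The terms of $D_Su$ are of three kinds.
\begin{itemize}
\item $c\notin[S]$. These terms sum to $\ep\sum x_{ac}D_Sf_{c\to a}$. Let $T$ be a set of edges from $a$ to such vertices. Then $w_{c\to a}(S\cup T)\ge k+|T|$, because each edge of $T$ adds a new vertex, and if that vertex is $c$, the indicator in (\ref{eq:w}) counts it instead. By Lemma~\ref{lem:sum}(b), the sum is $\prec\ep^k$.
\item $c\in[S]$ and $ac\notin S$. The term is $\ep x_{ac}D_Sf_{c\to a}\prec\ep\cdot\ep^{k-1}$.
\item $ac\in S$. The term is $\ep$ times the average of $D_{S\setminus\{ac\}}f_{c\to a}$ over $x_{ac}=\pm1$. The set $S\setminus\{ac\}$ touches the $k-2$ vertices of $[S]\setminus\{a,c\}$. If $ab\in S$, it also touches $a$, \emph{because $c\ne b$}. The total exponent is thus at least $1+(k-2)+\mathbf 1\{ab\in S\}=w_{a\to b}(S)$.
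\end{itemize}
There are at most $k$ terms of the last two kinds, so $u$ obeys the bound. The triangle inequality gives $D_Su'\prec\ep^2(N\ep^k+k\ep^{k-1})\prec\ep^k$. The bound is immediate for $y_a$.

Now let $F$ be a tame function of these arguments. Extend each argument multilinearly in the signs of $S$ to the cube $[-1,1]^S$. Then $D_SF$ is the average over the cube of the mixed partial derivative $\partial_SF$. By the chain rule, $\partial_SF$ is a sum over partitions $S=S_1\sqcup\dots\sqcup S_l$. Each term is a derivative of $F$ times one factor for each block, namely $\partial_{S_j}$ of an argument. The arguments and these factors are multilinear, so they are bounded by their values at the corners, where $\partial_{S_j}=D_{S_j}$. The corners arise from the data by boundedly many flips. Hence the derivative of $F$ is $\prec1$, and the term is $\prec\ep^{\sum_jw_{a\to b}(S_j)}$. Finally, $\sum_jw_{a\to b}(S_j)\ge w_{a\to b}(S)$ by (\ref{eq:w}).

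For functions of $(B_i,A_i)$, the same proof applies with $b$ absent.
\end{proof}

\subsubsection{One sweep}

Take a cavity consisting of one gene or of two patterns, and write $\bar f=\E[f\,|\,\F]$. For two patterns, this is the uniform average over their inputs and outputs, and the estimates below transfer to $\Pp$ by (\ref{eq:dom}). From now on we need $\prec$ only under $\Pp$.

Let $f$ be one of the quantities in Lemma~\ref{lem:infl}, computed at a vertex outside the cavity. Among the $O(N)$ edges and loops $e$ at the cavity, all have $D_ef\prec\ep$, and all but at most four have $D_ef\prec\ep^2$. Burkholder's inequality \cite{Burkholder} gives $\|\sum_e\Delta_e\|_p^2\le C_p\sum_e\|\Delta_e\|_p^2$ for martingale differences $\Delta_e$ and $p\ge2$. Revealing the free signs one at a time, we have $\|\Delta_e\|_p\le\|D_ef\|_p$, and so
\begin{equation}
f-\bar f\prec\ep .
\label{eq:cav1}
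\end{equation}
Next let $a$ lie in the cavity. Every non-empty set $T$ of edges at $a$ has $w_{c\to a}(T)=|T|+1$. Together with (\ref{eq:cav1}), this gives $K\prec\ep$ in Lemma~\ref{lem:sum}(a) for $Y_c=f_{c\to a}-\bar f_{c\to a}$. Therefore
\begin{equation}
\ep\sum_{c\ne b,\ ac\ \rm free}x_{ac}\big(f_{c\to a}-\bar f_{c\to a}\big)\prec\ep ,
\label{eq:cav2}
\end{equation}
and likewise with $b$ absent. This is the independence that the cavity method postulates.

Assume now that (\ref{eq:op}) holds before a sweep. The limits below hold along every sequence of indices, and hence uniformly.

\emph{Averages over patterns.} We claim that for each gene $i$, up to errors tending to zero in $L^2$,
\begin{equation}
\ep^2\sum_\mu g_{\mu\to i}^2\simeq\hat q,\qquad
\ep^2\sum_\mu d_{\mu\to i}\simeq A-h,\qquad
\ep\sum_{\mu:\ \mu i\ \rm pivotal}x_{\mu i}\,g_{\mu\to i}\simeq\hat rJ_i^0 .
\label{eq:lln}
\end{equation}
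Write each claim as $N^{-1}\sum_\mu X_\mu\simeq\alpha\kappa$, where $X_\mu$ is $g_{\mu\to i}^2$, $d_{\mu\to i}$ or $\ep^{-1}\mathbf 1_{\rm piv}x_{\mu i}g_{\mu\to i}$. The weight $\ep^{-1}\mathbf 1_{\rm piv}$ has $L^{1+\delta}$ norm $O(N^\delta)$, and so does the product of the weights of two different patterns. By H\"older's inequality, $\E X_\mu^2=O(N^{1/2+2\delta})=o(N)$. It thus suffices to show that $\E(X_\mu-\kappa)(X_\nu-\kappa)\to0$ for $\mu\ne\nu$.

Use the cavity $\{\mu,\nu\}$. Define $\tilde X_\mu$ by replacing $g$ and $d$ with $\partial_\omega L$ and $-\frac12\partial_\omega^2L$, evaluated at
\[
\Big(y_\mu,\ \ep\sum_{j\ne i}x_{\mu j}\bar m_{j\to\mu},\ \ep^2\sum_{j\ne i}\bar v_{j\to\mu}\Big),
\]
and define $\tilde X_\nu$ likewise. By (\ref{eq:cav1}) and (\ref{eq:cav2}), this changes $g$ and $d$ by $\prec\ep$. By H\"older's inequality, it changes $\E(X_\mu-\kappa)(X_\nu-\kappa)$ by $o(1)$.

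Given the other patterns, the barred messages are deterministic, so $\tilde X_\mu$ and $\tilde X_\nu$ are conditionally independent under $\Pp$. By (\ref{eq:cav1}), the barred messages into $\mu$ and $\nu$ still have order parameters $(r,q,V)$. Lemma~\ref{lem:one} therefore gives the two conditional means; its moment bounds allow us to replace the last argument of $L$ by $V$. Now $\Omega\sgn Z/\sqrt V$ has the law of $U$, and given $Z=0$ the variable $\Omega/\sqrt V$ has the law of $\sigma\xi$. Comparing with (\ref{eq:se1}), we see that both conditional means tend to $\kappa$ in probability. They are also bounded, which proves (\ref{eq:lln}).

\emph{Averages over genes.} Use the cavity at $i$. By (\ref{eq:cav2}) and (\ref{eq:lln}), in probability,
\[
A_i=A+o(1),\qquad B_i=\hat rJ_i^0+\ep\sum_{\mu i\ \rm free}x_{\mu i}\,\bar g_{\mu\to i}+o(1).
\]
Given $\F$, the last sum has independent terms, the largest of size $\prec\ep$. Its conditional variance differs from $\ep^2\sum_\mu g_{\mu\to i}^2$ by $\prec\ep$, and so tends to $\hat q$. Let $\psi$ be a smooth function that is bounded together with all its derivatives, and put
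\[
\psi_i=\psi(J_i^0,B_i,A_i)-\E_\xi\,\psi\big(J_i^0,\hat rJ_i^0+\sqrt{\hat q}\,\xi,A\big).
\]
The central limit theorem gives $\bar\psi_i\to0$ in probability. For $j\ne i$, Eq.~(\ref{eq:cav1}) gives
\[
\E\,\psi_i\psi_j=\E\,\psi_i\bar\psi_j+o(1)=\E\,\bar\psi_i\bar\psi_j+o(1)=o(1).
\]
Hence $N^{-1}\sum_i\psi_i\to0$ in $L^2$, which is the asserted convergence of the empirical law.

Finally, $(B_{i\to\mu},A_{i\to\mu})$ and $(B_i,A_i)$ differ by a single term, whose maximum over $i,\mu$ is $\prec\ep$. Taking $\psi=J^0m$, $m^2$ and $v$ yields (\ref{eq:op}) for the new messages, with the values (\ref{eq:se2}). This closes the induction over sweeps and proves (ii). \qed

\subsection{The algorithmic performance}

\subsubsection{Fixed points and the replica formulae}
\label{sec:rs}

With $B$ and $U$ as above, the replica-symmetric potential is
\[
\Psi=\E\log\big(1+2e^{-A}\cosh B\big)+\alpha\,\E\,\ell(U)-r\hat r-\tfrac12V\hat q+(A-h)(q+V).
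\]
Put $n_{\rm eff}=q+V$ and $\hat k=\hat q/2-A$. Then $\Psi$ is the entropy given in \cite{BPWZ}, less $\beta$ times the energy and less $hn_{\rm eff}$. (The exponent printed there as $\hat k+\hat q/2$ must read $\hat k-\hat q/2$ for its equation for $q$ to be a stationarity condition. We likewise read its equations for the conjugate parameters, which contain misprints, as stationarity conditions.)

By Gaussian integration by parts, stationarity in $\hat r,\hat q,A$ gives (\ref{eq:se2}) with $(r',q',V')=(r,q,V)$. For the other three variables, write $\E\ell(U)=\E L(\sgn Z,\Omega,V)$. Its derivatives in $r$ and $q$ are $\E\,\partial_Z\partial_\omega L=\hat r/\alpha$ and $\frac12\E\,\partial_\omega^2L$, where $\partial_Z$ acts on the jump at $Z=0$ and $\hat r$ is the expression in (\ref{eq:se1}). Since $e^L$ solves the heat equation, $2\partial_VL=\partial_\omega^2L+(\partial_\omega L)^2$. Stationarity in $r,q,V$ therefore gives (\ref{eq:se1}).

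Thus, whenever the recursion converges with $V>0$, the marginals and the precision-versus-recall curve of BP tend to those of \cite{BPWZ}. Every saddle point with $V>0$ also describes a stationary run of BP: draw the initial messages independently, with fields $\hat rJ_i^0+\sqrt{\hat q}\,\xi$ and $A$.

\subsubsection{Belief propagation versus pair correlations}

We prove (iii). By (\ref{eq:se1}), a sweep that starts from $(r,q,V)$ produces
\begin{equation}
\frac{s^2}{s_{\rm pair}^2}=\frac{[\E\,\ell'(\sigma\xi)]^2}{\E\,\ell'(\sigma\xi+\lambda|\zeta|)^2}.
\label{eq:ratio}
\end{equation}
BP wins at every recall exactly when this ratio exceeds one. Put $\Gamma=2\Phi-1$ and $\tau=\tanh(\beta/2)\in(0,1]$. Dropping a constant factor that cancels in (\ref{eq:ratio}), we have $\ell'(u)=e^{-u^2/2}/(1+\tau\Gamma(u))$. Absorbing the Gaussian factor and using that $\Gamma$ is odd, we find
\[
\E\,\ell'(\sigma\xi)=\frac Q{\sqrt{1+\sigma^2}},\qquad
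Q=\E\,\frac1{1-\tau^2\,\Gamma\big(\sigma\xi/\sqrt{1+\sigma^2}\big)^2}\ge1 .
\]
With $z=1+2\sigma^2$, completing the square gives
\[
\E\,\ell'(\sigma\xi+u)^2=z^{-1/2}e^{-u^2/z}\;\E\big[1+\tau\Gamma\big(\sigma\xi/\sqrt z+u/z\big)\big]^{-2},
\]
which decreases strictly in $u\ge0$. Hence (\ref{eq:ratio}) increases strictly in $\lambda\ge0$.

Condition (\ref{eq:crit}) says that $\lambda>0$ and $\lambda^2(1-\sigma^2)\ge\sigma^4$. If $\sigma=0$, the ratio equals one at $\lambda=0$, and we are done. Otherwise $0<\sigma<1$, and it suffices to treat $\lambda=\sigma^2/\sqrt{1-\sigma^2}$. For this value, the density of $U$ is $1+\Gamma(u)$ times the centred Gaussian density of variance $\sigma^2/(1-\sigma^2)$. The even part of $(1+\Gamma)/(1+\tau\Gamma)^2$ is
\[
\frac{1+\tau^2\Gamma^2-2\tau\Gamma^2}{(1-\tau^2\Gamma^2)^2}\le\frac1{1-\tau^2\Gamma^2}.
\]
Absorbing $e^{-u^2}$ turns the variance into $\sigma^2/(1+\sigma^2)$, so $\E\,\ell'(U)^2\le Q\sqrt{(1-\sigma^2)/(1+\sigma^2)}$. Therefore
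\[
\frac{s^2}{s_{\rm pair}^2}\ge\frac Q{\sqrt{1-\sigma^4}}>1 .
\]

It remains to treat small $\beta$. The recursion starts at $(0,0,V_0)$ with $V_0=v(0,h)$. Consider the compact set
\[
\mathcal D=\{(r,q,V):\ r^2\le k^0q,\ q\le1,\ V_0/2\le V\le1\}.
\]
With its constant factor restored, $\ell'$ is uniformly $O(\beta)$, and so is each of its derivatives. Recall that $\frac d{dz}\E f(\sqrt z\,\xi)=\frac12\E f''(\sqrt z\,\xi)$. It follows that, on $\mathcal D$, the triple $(\hat r,\hat q,A-h)$ has size and Lipschitz constant $O(\beta)$. The map (\ref{eq:se2}) is Lipschitz for the same reason. For small $\beta$, the recursion is thus a contraction of $\mathcal D$ into itself, and it converges.

On $\mathcal D$ we also have $\hat r\ge c\beta$. Since $\partial_Bm=v$ is positive and continuous, this gives $r_t\ge c'\beta$ for all $t\ge1$. Since $|m|\le|B|$ and $\hat q=O(\beta^2)$, we have $0<q_t\le C\beta^2$. As $n_t\ge V_0/2$, condition (\ref{eq:crit}) holds for small $\beta$, at every $t\ge1$ and at the limit. This proves (iii). \qed

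\section{Conclusion and outlook}
\label{sec:end}

The performance formulae of \cite{BPWZ} follow from the vertex count (\ref{eq:w}) and the central limit theorem. In the field of a gene, the pivotal patterns supply the signal and the other patterns supply the Gaussian noise. Pair correlations are the first sweep of BP. A later sweep is sure to improve on them under (\ref{eq:crit}), that is, when a coupling vector drawn from the marginals has at least as large a normalised overlap with the noisy generator as with a second such vector.

Condition (\ref{eq:crit}) is only sufficient. Elsewhere, for instance along a cooling schedule towards the zero-entropy point used in \cite{BPWZ}, the comparison is decided by evaluating the exact ratio (\ref{eq:ratio}). Three questions lie outside our argument: the convergence of the recursion at low temperature, the relation of BP to the exact marginals of (\ref{eq:gibbs}), and the effect of correlated inputs.

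\end{document}
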